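# A short proof of the chi-squared limit for the generalized independence test

Claude

*Autonomous unpublished manuscript*

## Summary

The generalized independence test of Liu, Zhou & Chen (2024) is calibrated by a $\chi^2_4$ limit for a quadratic form in four double-indexed permutation statistics. That limit was obtained by matching moments of all orders in three separate regimes. We derive it from one normal approximation inequality, whose proof uses a single coupling and no moment beyond the second. The inequality treats sparse and dense matrices alike and passes directly to linear combinations. It gives the theorem at full strength and shows that its cross-component assumptions can be dropped.

*Some key words:* Combinatorial central limit theorem; Double-indexed permutation statistic; Graph-based test; Stein's method.

## 1. Introduction

Many tests of independence for paired data $\{(X_i,Y_i)\}_{i=1}^n$ compare a score $A_{ij}$ for the pair $(X_i,X_j)$ with a score $B_{ij}$ for the pair $(Y_i,Y_j)$. Their critical values depend on the distribution of

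$$
\Gamma=\sum_{i=1}^n\sum_{j=1}^n A_{ij}B_{\pi(i)\pi(j)}, \tag{1}
$$

where the scores are held fixed and $\pi$ is a uniform random permutation of $[n]=\{1,\ldots,n\}$. Examples include the generalized correlation coefficients of Daniels (1944) and the graph-based statistics of Friedman & Rafsky (1983).

Sufficient conditions for the asymptotic normality of $\Gamma$ were given by Daniels (1944) and Pham et al. (1989). To accommodate nearest neighbor graphs of intermediate density, Liu, Zhou & Chen (2024) introduced three alternative conditions. Their Theorem 2 gives normality under each. Their main result, Theorem 3, adds assumptions on the interactions among four such statistics and gives a $\chi^2_4$ limit. They argue case by case with the method of moments, and we know of no other proof at this generality.

Stein's method has also been applied to (1). Barbour & Eagleson (1986) split the statistic into a linear and a degenerate part and studied the limit when either dominates. The Berry–Esseen bounds of Zhao et al. (1997) and Barbour & Chen (2005) are aimed at a dominant linear part. Liu, Shao & Xu (2026) reach some sparse statistics through exchangeable pairs. They estimate the fluctuations of a conditional second moment term by term, and they require the contribution of each index to be small for every permutation. This requirement fails for two $k$-regular graphs with $k=o(n^{1/2})$: aligning two neighborhoods contributes order $k$, which is the order of the standard deviation.

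Our argument needs the contribution of an index to be small only on average, given five values of $\pi$. It simplifies the proof in three ways. First, it uses no enumeration of higher moments, no splitting into linear and degenerate parts, and no variance of a conditional expectation. Second, the three regimes enter only in finding the order of $\operatorname{Var}(\Gamma)$. Third, the joint limit needs no analysis of mixed moments.

The underlying devices are known. Resampling a few values of a permutation is familiar from Bolthausen (1984), and Liu, Shao & Xu (2026) also use the small effect of conditioning on a few values. Identity (6) below is a Stein coupling in the sense of Chen & Röllin (2010). Splitting the increment into local terms and decoupling each a second time is the idea of Barbour, Karoński & Ruciński (1989), developed further by Chen & Röllin. Our contribution is to combine these devices so that all errors are controlled by the two quantities in (2).

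Section 2 gives the setting, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Supplements S1–S3 below.

## 2. Generalized independence test

For a fixed $q\ge1$, let $T_1,\ldots,T_q$ be statistics of the form (1), built from matrix pairs $(\mathbf A^{(s)},\mathbf B^{(s)})$ and a common permutation $\pi$. Write $\sigma_s^2=\operatorname{Var}(T_s)$, and let $\boldsymbol\Sigma$ and $\mathbf R_n$ be the covariance and correlation matrices of $(T_1,\ldots,T_q)$. For centered scores, the test statistic is

$$
T=(T_1,\ldots,T_q)\,\boldsymbol\Sigma^{-1}(T_1,\ldots,T_q)^\top .
$$

The test of Liu, Zhou & Chen has $q=4$. It pairs a similarity or dissimilarity matrix of one sample with a similarity or dissimilarity matrix of the other.

Consider one pair $(\mathbf A,\mathbf B)$. For $\mathbf C\in\{\mathbf A,\mathbf B\}$, put

$$
C_{0+}=\max_{i,j}|C_{ij}|,\qquad C_{1+}=\max_i\sum_j|C_{ij}|,\qquad C_2=\sum_{i,j}C_{ij}^2,
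$$

$$
C_3=\sum_i\Big(\sum_jC_{ij}\Big)^2,\qquad C_{3+}=\sum_i\Big(\sum_j|C_{ij}|\Big)^2 .
$$

We write $a_n\prec b_n$ when $a_n/b_n\to0$, and $a_n\asymp b_n$ when the ratio is eventually bounded away from zero and infinity. The following conditions and their numbering are those of Liu, Zhou & Chen.

*Condition 1.* Each of $\mathbf A$ and $\mathbf B$ is symmetric, has zero diagonal, and has entries summing to zero.

*Condition 2.* $\max\{n^2(A_{0+}B_{0+})^2,\ (A_{1+}B_{1+})^2,\ n^{-1}A_{3+}B_{3+}\}\prec A_2B_2$.

*Condition 3.* $\max\{n^3(A_{0+}B_{0+})^2,\ n(A_{1+}B_{1+})^2,\ nA_2B_2\}\prec A_{3+}B_{3+}\asymp A_3B_3$.

*Condition 4.* $A_2\prec A_{3+}$, $B_2\prec B_{3+}$, and

$$
\max\{n^3(A_{0+}B_{0+})^2,\ n(A_{1+}B_{1+})^2\}\prec nA_2B_2\asymp A_{3+}B_{3+}\asymp A_3B_3 .
$$

## 3. Theoretical properties

We work in a class of statistics that is closed under linear combinations. Let $\pi_S$ be the restriction of $\pi$ to $S\subseteq[n]$, and let $e,e'$ range over the two-element subsets of $[n]$. A *pair sum* is a statistic

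$$
W=\sum_e\xi_e,\qquad \xi_e\text{ a real function of }\pi_e,\qquad \mathbb E\xi_e=0 .
$$

Define the *load* of index $i$ by $L_i=\sum_{e\ni i}|\xi_e|$, and set

$$
\delta=\max_{i\in[n],\ |S|\le5}\big\|\mathbb E(L_i\mid\pi_S)\big\|_\infty,\qquad V=\sum_{i=1}^n\mathbb E(L_i^2). \tag{2}
$$

### 3.1. Moment properties

Under Condition 1, $\Gamma$ is a pair sum with $\xi_{\{i,j\}}=2A_{ij}B_{\pi(i)\pi(j)}$. Conditions 2–4 are used only through the next result, proved in Supplement S1.

**Proposition 1.** *Suppose that $(\mathbf A,\mathbf B)$ satisfies Condition 1 and one of Conditions 2–4. Then $\sigma^2=\operatorname{Var}(\Gamma)$ is positive for large $n$, and the quantities (2) for $\Gamma$ satisfy $\delta=o(\sigma)$ and $V=O(\sigma^2)$.*

### 3.2. Asymptotic properties

The central step is the following inequality, proved in Supplement S2.

**Theorem 1.** *Let $W$ be a pair sum with variance one, and let $Z\sim N(0,1)$. For every 1-Lipschitz function $h$,*

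$$
|\mathbb Eh(W)-\mathbb Eh(Z)|\le192\,\delta V .
$$

Applying it to linear combinations of $T_1,\ldots,T_q$ gives the limit theorem; see Supplement S3.

**Theorem 2.** *Suppose that each pair $(\mathbf A^{(s)},\mathbf B^{(s)})$ satisfies Condition 1 and one of Conditions 2–4, the choice being allowed to depend on $s$. If $\liminf_{n\to\infty}\lambda_{\min}(\mathbf R_n)>0$, then $\boldsymbol\Sigma$ is invertible for large $n$, and*

$$
\mathbf R_n^{-1/2}(T_1/\sigma_1,\ldots,T_q/\sigma_q)^\top\xrightarrow{\mathcal D}N_q(0,\mathbf I_q),\qquad T\xrightarrow{\mathcal D}\chi^2_q .
$$

*Remark 1.* The case $q=1$ is Theorem 2 of Liu, Zhou & Chen. Their Theorem 3 takes $q=4$ and assumes Condition 1, the same eigenvalue bound, and one of their Conditions 5–7. These impose Condition 2, 3 or 4, respectively, on all four pairs, together with restrictions on cross terms such as $\sum_{i,j}A^{(s)}_{ij}A^{(s')}_{ij}$. Theorem 2 above therefore contains their Theorem 3 and does not need those restrictions.

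## 4. Conclusion and Discussion

The chi-squared calibration rests on two properties of each standardized component: its conditional mean loads tend to zero uniformly, and its total mean squared load stays bounded. Both survive bounded linear combinations. This is why nothing about the interaction of the components has to be checked beyond the eigenvalue bound.

Since loads are built from absolute values, Theorem 1 does not exploit cancellation within rows. It may be uninformative when $A_{3+}B_{3+}$ is much larger than $n^3\operatorname{Var}(\Gamma)$, a situation that also lies outside Conditions 2–4.

## Supplementary material

### S1. Proof of Proposition 1

Let $n\ge7$ and $(n)_r=n(n-1)\cdots(n-r+1)$. Put

$$
P=\frac{A_2B_2}{n^2},\qquad Q=\frac{A_{3+}B_{3+}}{n^3},\qquad Q_0=\frac{A_3B_3}{n^3},\qquad H=\frac{A_2B_3+A_3B_2}{n^3}.
$$

Each of Conditions 2–4 implies that $P+Q>0$ for large $n$ and that

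$$
(A_{0+}B_{0+})^2+(A_{1+}B_{1+}/n)^2\prec P+Q. \tag{3}
$$

*The loads.* Here $L_i=2\sum_j|A_{ij}B_{\pi(i)\pi(j)}|$. By the tower property, it suffices to bound its mean given $\pi_{S\cup\{i\}}$, where $|S|\le5$. Each $j\in S$ contributes at most $2A_{0+}B_{0+}$. For $j\notin S\cup\{i\}$, the value $\pi(j)$ is conditionally uniform on at least $n-6$ points. This bounds $\delta$, and expanding $L_i^2$ bounds $V$:

$$
\delta\le10A_{0+}B_{0+}+\frac{2A_{1+}B_{1+}}{n-6},\qquad
V\le\frac{4A_2B_2}{(n)_2}+\frac{4A_{3+}B_{3+}}{(n)_3}.
$$

Thus $\delta^2\prec P+Q$ by (3), and $V=O(P+Q)$. It remains to show that $\sigma^2\asymp P+Q$.

*The variance.* Classify the quadruples $(i,j,k,l)$ with $i\ne j$ and $k\ne l$ according to whether $\{i,j\}$ and $\{k,l\}$ share two, one or no indices. The classes have sizes $2(n)_2$, $4(n)_3$ and $(n)_4$. The sums of $C_{ij}C_{kl}$ over them are $2C_2$, $4(C_3-C_2)$ and $2C_2-4C_3$, the last because the total is zero. The mean of $B_{\pi(i)\pi(j)}B_{\pi(k)\pi(l)}$ is the corresponding class average, so

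$$
\sigma^2=\frac{2A_2B_2}{(n)_2}+\frac{4(A_3-A_2)(B_3-B_2)}{(n)_3}+\frac{(2A_2-4A_3)(2B_2-4B_3)}{(n)_4}.
$$

Since $C_2\le C_{3+}$ and $C_3\le C_{3+}\le nC_2$, we have

$$
Q_0\le Q,\qquad H\le2P,\qquad H\le\Big(\frac{A_2}{A_{3+}}+\frac{B_2}{B_{3+}}\Big)Q\le2Q .
$$

Hence $\sigma^2=2P+4Q_0-4H+O\{(P+Q)/n\}$. Now:

- Condition 2 gives $H\le 2Q\prec P$.
- Condition 3 gives $H\le2P\prec Q\asymp Q_0$.
- Condition 4 gives $H\prec Q\asymp Q_0$.

In each case $H\prec P+Q\asymp P+Q_0$, and therefore $\sigma^2\asymp P+Q$. $\square$

### S2. Proof of Theorem 1

*The coupling.* Given $S\subseteq[n]$, draw a uniform injection $\tau:S\to[n]$ independently of $\pi$, and let $K=S\cup\tau(S)$. Extend $\tau$ to a permutation of $[n]$ by mapping $\tau(S)\setminus S$ increasingly onto $S\setminus\tau(S)$ and fixing all points outside $K$. Set

$$
\tilde\pi=\pi\circ\tau^{-1},
$$

and mark with a tilde any quantity evaluated at $\tilde\pi$ in place of $\pi$.

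Given $\tau$, the permutation $\tilde\pi$ is uniform, so $\tilde\pi$ and $\tau$ are independent. Given $\tilde\pi$, the map $\pi_S=\tilde\pi\circ\tau_S$ is then a uniform injection. Thus

$$
\tilde\pi\text{ is uniform and independent of }\pi_S. \tag{4}
$$

Since $\tilde\pi=\pi$ outside $K$, only the pairs meeting $K$ can change. Consequently

$$
|W-\tilde W|\le\sum_{e'}|\xi_{e'}-\tilde\xi_{e'}|\le\sum_{i\in S}\big(L_i+L_{\tau(i)}+\tilde L_i+\tilde L_{\tau(i)}\big). \tag{5}
$$

**Lemma S1.** (a) *For every value of $\tau$ and every $U\subseteq[n]$ with $|U|\le5$,*

$$
\mathbb E\big(|W-\tilde W|\,\big|\,\tau,\pi_U\big)\le4|S|\delta .
$$

(b) *If $\eta$ is a function of $\pi_S$ with $|S|\le5$, and $g$ is 1-Lipschitz, then*

$$
\big|\mathbb E[\eta\{g(W)-\mathbb Eg(W)\}]\big|\le20\,\delta\,\mathbb E|\eta| .
$$

*Proof.* Fix $\tau$. Both $\pi$ and $\tilde\pi$ are uniform, and prescribing $\pi$ on $U$ is the same as prescribing $\tilde\pi$ on $\tau(U)$. Each of the $4|S|$ loads in (5) therefore has conditional mean at most $\delta$, which proves (a).

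By (4), the expectation in (b) equals $\mathbb E[\eta\{g(W)-g(\tilde W)\}]$. Its absolute value is at most $\mathbb E(|\eta|\,|W-\tilde W|)$, and (a) applies with $U=S$. $\square$

For each pair $e$, now use the coupling with $S=e$. In a term indexed by $e$, the symbols $\tau$, $K$ and the tildes refer to that coupling. Define

$$
\Delta_e=W-\tilde W,\qquad \eta_{ee'}=\xi_e(\xi_{e'}-\tilde\xi_{e'}),
$$

so that $\xi_e\Delta_e=\sum_{e'}\eta_{ee'}$.

**Lemma S2.** $\sum_{e,e'}\mathbb E|\eta_{ee'}|\le4V$.

*Proof.* By (5), the sum is at most

$$
\sum_i\sum_{e\ni i}\mathbb E\big\{|\xi_e|\big(L_i+L_{\tau(i)}+\tilde L_i+\tilde L_{\tau(i)}\big)\big\}.
$$

We take the four loads in turn.

1. The first contributes $\sum_i\mathbb E(L_i^2)=V$.
2. As $\tau(i)$ is uniform and independent of $\pi$, the second contributes $n^{-1}\mathbb E\{(\sum_iL_i)^2\}\le V$.
3. By (4), the third contributes $\sum_i(\mathbb EL_i)^2\le V$.
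4. For the fourth, index the loads by their images: put $M_k=L_{\pi^{-1}(k)}$ and $m_k=\mathbb EM_k$. Since $\tilde\pi(\tau(i))=\pi(i)$, we have $\tilde L_{\tau(i)}=\tilde M_{\pi(i)}$. By (4), its mean given $\pi_e$ is $m_{\pi(i)}$. The contribution is therefore

$$
\mathbb E\sum_iL_i\,m_{\pi(i)}=\sum_km_k^2\le\mathbb E\sum_kM_k^2=V.\qquad\square
$$

*Proof of Theorem 1.* Let $f$ have a 1-Lipschitz derivative. By (4) and $\mathbb E\xi_e=0$, we have $\mathbb E\{\xi_ef(W-\Delta_e)\}=0$. Hence

$$
\mathbb E\{Wf(W)\}=\sum_e\mathbb E\big[\xi_e\{f(W)-f(W-\Delta_e)\}\big]. \tag{6}
$$

The choice $f(x)=x$ shows that $\sum_{e,e'}\mathbb E\eta_{ee'}=1$. For general $f$, the difference $f(W)-f(W-\Delta_e)$ is within $\Delta_e^2/2$ of $\Delta_ef'(W)$. Substituting $\xi_e\Delta_e=\sum_{e'}\eta_{ee'}$ gives

$$
\big|\mathbb E\{Wf(W)-f'(W)\}\big|\le\sum_{e,e'}\Big(\big|\mathbb E[\eta_{ee'}\{f'(W)-\mathbb Ef'(W)\}]\big|+\tfrac12\mathbb E|\eta_{ee'}\Delta_e|\Big). \tag{7}
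$$

Fix $e,e'$ and condition on $\tau$, which leaves $\pi$ uniform. If $e'$ misses $K$, then $\eta_{ee'}=0$. Otherwise $U=K\cup e'$ has at most five points. As $U$ contains $e$ and $e'$ and is invariant under $\tau$, the variable $\eta_{ee'}$ is a function of $\pi_U$.

Apply Lemma S1(b), with the set $U$, to the first term in (7). Apply Lemma S1(a), with $S=e$, to the second. After averaging over $\tau$, the two terms are at most $20\delta\,\mathbb E|\eta_{ee'}|$ and $4\delta\,\mathbb E|\eta_{ee'}|$. Lemma S2 now yields

$$
\big|\mathbb E\{Wf(W)-f'(W)\}\big|\le96\,\delta V. \tag{8}
$$

Finally, we use the standard bound for Stein's equation: for 1-Lipschitz $h$, the equation $f'(x)-xf(x)=h(x)-\mathbb Eh(Z)$ has a solution whose derivative is 2-Lipschitz (Chen, Goldstein & Shao, 2011, Lemma 2.4). Applying (8) to half of this solution proves the theorem. $\square$

### S3. Proof of Theorem 2

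For large $n$, every $\sigma_s$ is positive by Proposition 1 and $\mathbf R_n$ is positive definite. Hence $\boldsymbol\Sigma$ is invertible. Put

$$
\mathbf Z_n=\mathbf R_n^{-1/2}(T_1/\sigma_1,\ldots,T_q/\sigma_q)^\top ,
$$

which has covariance matrix $\mathbf I_q$.

Fix a unit vector $u\in\mathbb R^q$ and let $c=\mathbf R_n^{-1/2}u$, so that $\|c\|^2\le1/\lambda_{\min}(\mathbf R_n)=O(1)$. Then

$$
W=u^\top\mathbf Z_n=\sum_sc_sT_s/\sigma_s
$$

is a pair sum with variance one. Let $L_i^{(s)}$, $\delta_s$ and $V_s$ be the loads and the quantities (2) for $T_s$. The loads of $W$ satisfy $L_i\le\sum_s|c_s|L_i^{(s)}/\sigma_s$. Proposition 1 and the Cauchy–Schwarz inequality therefore give

$$
\delta\le\sum_s|c_s|\frac{\delta_s}{\sigma_s}=o(1),\qquad V\le\|c\|^2\sum_s\frac{V_s}{\sigma_s^2}=O(1).
$$

By Theorem 1, $u^\top\mathbf Z_n\xrightarrow{\mathcal D}N(0,1)$. The Cramér–Wold theorem gives $\mathbf Z_n\xrightarrow{\mathcal D}N_q(0,\mathbf I_q)$, and so $T=\|\mathbf Z_n\|^2\xrightarrow{\mathcal D}\chi^2_q$. $\square$
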